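# Spurious Local Minima of Deep Linear State-Space Models: Exact Thresholds for States and Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking fully connected linear layers creates no new local minima. We determine whether this remains true for stacks of linear recurrent layers, i.e., deep linear state-space models. We consider networks of any depth with scalar input and output, $c$ channels between layers, $N$ states in total and $s\ge2$ states in the largest layer. They are trained with a convex loss on sequences of length $T+1$. For $c\ge2$ we show that all local minima are global, for almost all labels, exactly when $T\le N+s$. For $c=1$ the exact condition is $T\le 2s$, whereas $T\le2N$ suffices for a single layer with $N$ states. So depth does create spurious minima. A second channel removes part of the problem, and further channels do not move the threshold. For $c\ge2$, every $T$ and almost all labels, we also show that the additional minima have one cause: two layers share a real eigenvalue.

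## 1 Introduction

Deep state-space models are widely used for learning from long sequences (Gu et al., 2022; Smith et al., 2023; Orvieto et al., 2023). We study their linear version. Layer $l=1,\dots,L$ maps a sequence $u^{l-1}$ to a sequence $u^l$ by
$$x^l_{t+1}=A_lx^l_t+B_lu^{l-1}_t,\qquad u^l_t=C_lx^l_t+D_lu^{l-1}_t,\qquad x_0^l=0,$$
and all four matrices are trained. The state $x^l_t$ has dimension $s_l$. The input $u^0_t$ and the output $u_t^L$ are scalars, and the intermediate signals have $c$ channels.

The stack is itself a linear system with $N=\sum_l s_l$ states. If all $s_l$ are even, it represents exactly the same maps as one layer with $N$ states. It is therefore natural to ask whether the two parametrizations have the same local minima and, if not, how many states and channels remove the additional ones. For fully connected layers, the first question has a positive answer (Lu and Kawaguchi, 2017). For multi-channel recurrent layers, both questions have to our knowledge been open.

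Our main result, Theorem 1, reduces the network to a scalar model. For $c\ge2$ and almost all labels, its local minima are those of the fraction $p/(\chi_1\cdots\chi_L)$, where $\chi_l$ is the characteristic polynomial of $A_l$ and the numerator $p$ is unconstrained.

Theorems 2 and 3 then give the thresholds for sequences indexed by $t=0,\dots,T$. With $s=\max_l s_l\ge 2$, they read as follows.

| Architecture | No spurious local minima for almost all labels |
|---|---|
| One layer with $N$ states | if $T\le 2N$ |
| $L\ge2$, one channel | if and only if $T\le 2s$ |
| $L\ge2$, any $c\ge2$ | if and only if $T\le N+s$ |

Above the last two thresholds, spurious minima exist for an open set of labels.

Section 2 reviews earlier work, and Sections 3 and 4 fix notation and assumptions. Section 5 introduces a polynomial that encodes the gradient. Section 6 states the theorems, and Section 7 concludes. All proofs are in the appendices.

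## 2 Related Work

**Fully connected linear networks:** The absence of spurious minima goes back to Baldi and Hornik (1989) and Kawaguchi (2016). We borrow two techniques from later work. Laurent and von Brecht (2018) move a local minimum without changing the represented function and then use stationarity again. Nouiehed and Razaviyayn (2022) transfer local minima through locally open product maps.

**Convolutional networks and polynomial factorization:** Kohn et al. (2022) show that repeated roots produce spurious minima in single-channel linear convolutional networks. Our negative results use this mechanism, for poles as well as zeros. Kohn et al. (2024) exclude degenerate critical points of strided single-channel networks for generic data. Legat et al. (2023) show that two squares suffice for a benign landscape in univariate sum-of-squares optimization. None of these models has trainable poles.

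**Recurrent models:** Hardt et al. (2018) prove that gradient descent learns a single linear layer under conditions on its characteristic polynomial, and that additional states relax these conditions. Bao et al. (2025) study the expressivity of deep linear state-space models, and Smékal et al. (2024) study learning dynamics under simplifying assumptions. Nayeri and Jenkins (1989) examine the stationary points that scalar cascade and parallel forms add to an adaptive filter. Our divisibility conditions are a finite-horizon form of the interpolation conditions of Meier and Luenberger (1967). Lemma 3 parallels the fact that best rational approximants have full degree (Baratchart, 1986).

**Factorization of transfer functions:** Bart et al. (1980) describe minimal factorizations into square invertible factors and their stability. Our factors may be rectangular or singular. We deform them by Wiener–Hopf factorization near the identity (Clancey and Gohberg, 1981), as in the dressing method for integrable systems.

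## 3 Linear Systems: Notation and Definitions

Polynomials and rational functions of $z$ have real coefficients unless the context requires otherwise, and $\partial=d/dz$. A *zero* of a polynomial vector is a common complex root of its entries. For a non-zero rational row $Q$, $\gcd(Q)$ is the quotient of monic polynomials that generates the $\mathbb R[z]$-module spanned by its entries. A polynomial matrix is *unimodular* if it has a polynomial inverse.

A rational matrix is *proper* if it is finite at $\infty$. It then has a *realization* $H=D+C(zI-A)^{-1}B$. The least possible size of $A$ is the *McMillan degree* of $H$. A realization of that size is *minimal*, which is equivalent to being controllable and observable.

We use the following standard facts about a minimal realization with $k$ states and $\varphi=\det(zI-A)$ (Kailath, 1980).

- **R1:** Suppose a proper matrix has McMillan degree at most $k$ and its first $2k+1$ coefficients at $\infty$ are close to those of $H$. Then it has a realization close to $(A,B,C,D)$, which can be chosen as a smooth function of these coefficients (the Ho–Kalman construction).
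- **R2:** For unimodular $U,V$ we have $VHU^{-1}=\Theta^{-1}M$ with polynomial $\Theta,M$, where $\det\Theta=\varphi$ and $(\Theta,M)$ has full row rank on $\mathbb C$. One can take $\Theta$ lower triangular with monic diagonal. For any nonsingular polynomial $\Theta$, the strictly proper part of $\Theta^{-1}$ has McMillan degree $\deg\det\Theta$.
- **R3:** If there is a single input, the map $(A,B,C,D)\mapsto(\varphi H,\varphi)$ has a smooth local right inverse through the given realization (the controller form).

We also use the interval decomposition of a chain of linear maps (Gabriel, 1972), over the field $\mathbb R(z)$.

- **R4:** Composable rational matrices $H_1,\dots,H_L$ can be written as $H_l=K_lH_l^0K_{l-1}^{-1}$, with constant $H_l^0$ and invertible rational $K_l$.

## 4 Network and Loss Assumptions

### 4.1 Network

Let $s_l\ge1$, $N=\sum_ls_l$ and $s=\max_ls_l$. The signal $u^l_t$ has dimension $c_l$, where $c_0=c_L=1$ and $c_l=c$ otherwise. The parameter $\theta$ consists of unconstrained real matrices $A_l,B_l,C_l,D_l$. Put
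$$H_l=D_l+C_l(zI-A_l)^{-1}B_l,\qquad \chi_l=\det(zI-A_l),\qquad Q_l=H_L\cdots H_{l+1},$$
with $Q_L=1$. The *transfer function* of the network is $W=H_L\cdots H_1=\sum_{t\ge0}w_tz^{-t}$. On sequences of length $T+1$, the network acts by convolution with $w=\pi(W):=(w_0,\dots,w_T)$.

### 4.2 Loss

The loss is $f(w)-\langle Y,w\rangle$, where $Y\in\mathbb R^{T+1}$. A local minimum in $\theta$ is *spurious* if it is not global.

**Assumptions.**

- **A1:** $f$ is convex and twice continuously differentiable.
- **A2:** The Hessian of $f$ is positive definite everywhere.

Least squares with design matrix $X$ and labels $y$ has $f(w)=\frac12\|Xw\|^2$ and $Y=X^\top y$. If $X$ has full column rank, then A1 and A2 hold and $y\mapsto Y$ is onto. Statements about almost all $Y$, or about an open set of $Y$, then carry over to the labels.

### 4.3 Relation to the Shallow Model and How Depth Can Hurt

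We compare the network with two scalar models under the same loss. In both, $p$ ranges over the polynomials of degree at most $N$.

- The *shallow model* is $(p,\chi)\mapsto p/\chi$, with $\chi$ monic of degree $N$.
- The *factored model* is $(p,\chi_1,\dots,\chi_L)\mapsto p/(\chi_1\cdots\chi_L)$, with $\chi_l$ monic of degree $s_l$.

A network determines a point of each model continuously, through $\chi=\chi_1\cdots\chi_L$ and $p=\chi W$.

As an example, let $L=2$ and $s_1=s_2=2$, and let $\lambda$ be a simple real eigenvalue of both $A_1$ and $A_2$. Then $(z-\lambda)^2$ divides $\chi$. The shallow model can change this factor to $(z-\lambda)^2+\kappa$ with small $\kappa>0$. No nearby network can do so, whatever its width, because simple real eigenvalues stay real. A distant network can, by placing both roots in one layer.

## 5 The Gradient Polynomial: Definition and Properties

For a proper scalar function $V$, let $G(V)=\langle\nabla f(w)-Y,\pi(V)\rangle$, extended complex-linearly. Under A1, $G=0$ implies global optimality. We define the *gradient polynomial* by
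$$\omega(\zeta)=G\Big(\frac{W}{z-\zeta}\Big)=\sum_{i=0}^{T-1}\zeta^i\,G(z^{-i-1}W).$$
The following lemmas are proved in Appendix A.

**Lemma 1.** *Let $W(\infty)\ne0$.*

*(a) The map $G\mapsto\omega$ is a linear bijection from the functionals with $G(W)=0$ to the polynomials of degree at most $T-1$.*

*(b) We have $\omega'(\zeta)=G(W/(z-\zeta)^2)$.*

*(c) A polynomial $a\neq0$ divides $\omega$ if and only if $G(Wu/a)=0$ for all polynomials $u$ with $\deg u<\deg a$.*

**Lemma 2.** *At a critical point of the network with $W\ne0$, we have $G(W)=0$, and $\omega$ vanishes at every finite zero and pole of $W$. If $W(\infty)=0$, then also $G(zW)=0$.*

**Lemma 3.** *At a local minimum of the network with $W(\infty)\ne0$ and $G\ne0$, every layer is minimal.*

## 6 Theorems on Local and Global Minima

The positive results use one assumption on $Y$, which Section 6.3 shows to hold almost everywhere.

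- **G1:** At every local minimum of the network with $G\ne0$, we have $W(\infty)\ne0$, and $\omega$ is non-zero and has no multiple root.

### 6.1 Assuming at Least Two Channels

**Theorem 1.** *Let $L,c\ge2$, and assume A1 and G1.*

*(a) A parameter $\theta$ is a local minimum of the network if and only if its image is a local minimum of the factored model.*

*(b) Suppose $\theta$ is a local minimum and no two of the matrices $A_l$ share a real eigenvalue. Then its image is a local minimum of the shallow model. If moreover $T\le2N$, then $\theta$ is a global minimum.*

The proof, in Appendix B, absorbs one layer at a time into a fraction with an unconstrained numerator. This preserves local minimality when the next layer has full rank and certain zeros are absent. We reach such a position by arbitrarily small moves that keep $W$ fixed. The second channel lets us remove the zeros, and G1 lets us raise the rank.

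**Theorem 2.** *Let $L,c\ge2$, and assume A1.*

*(a) If $T\le N+s$ and G1 holds, then every local minimum is global.*

*(b) If $T>N+s$, $s\ge2$ and A2 holds, then there is a spurious local minimum for every $Y$ in a non-empty open set.*

The idea of (a) is that $G\ne0$ forces $p\chi_l$ to divide $\omega$, whose degree is below $T$. For (b), the layers share as many real eigenvalues as possible.

### 6.2 Assuming One Channel

**Theorem 3.** *Let $c=1$, and assume A1.*

*(a) If $T\le2s$ and G1 holds, then every local minimum is global. This includes the case $L=1$, $s=N$.*

*(b) If $T>2s$, $L\ge2$, $s\ge2$ and A2 holds, then there is a spurious local minimum for every $Y$ in a non-empty open set.*

With one channel, real zeros of different layers collide in the same way as real poles. As a result, only the largest layer contributes to the threshold.

### 6.3 Discussion on the Genericity of Assumption G1

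**Proposition 1.** *Under A1, for every architecture and every $T$, assumption G1 holds for all $Y$ outside a Lebesgue null set.*

The proof, in Appendix C, shows that the offending pairs $(w,G)$ lie in a set of dimension at most $T$, while $Y$ has $T+1$ coordinates.

## 7 Conclusions

We determined the longest horizon on which a deep linear state-space model has no spurious local minima for almost all labels. With $L$ layers of $s\ge2$ states, it is $T=2s$ for one channel and $T=(L+1)s$ for two or more. In the latter case, every minimum that depth adds involves a real eigenvalue shared between layers. The results concern scalar input and output. They do not address exceptional labels, saddle points or the convergence of gradient methods.

# Appendices

## A Proofs for Section 5

**Proof of Lemma 1.** The vectors $\pi(z^{-i}W)$, $0\le i\le T$, form a triangular basis of $\mathbb R^{T+1}$. This gives (a). Differentiation gives $\omega^{(k)}(\zeta)=k!\,G(W/(z-\zeta)^{k+1})$. This is (b) for $k=1$, and it gives (c) by partial fractions. ∎

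**Proof of Lemma 2.** Scaling $(C_L,D_L)$ shows that $G(W)=0$.

Consider one layer $H=D+CRB$, where $R=(zI-A)^{-1}$. Its derivatives with respect to the parameters are the matrices
$$\dot D+\dot CRB+CR\dot B+CR\dot ARB.$$
Modulo polynomials, $z^iR\equiv A^iR$ and $z^iR^2\equiv A^iR^2+iA^{i-1}R$. Hence every proper matrix of the form $v\,\partial H+E_1H+HE_2$, with a scalar polynomial $v$ and polynomial matrices $E_1,E_2$, is such a derivative.

Apply R4 with $K_0=1$, and put $X_l=(\partial K_l)K_l^{-1}$. Then $\partial H_l=X_lH_l-H_lX_{l-1}$ and $X_0=0$. Also
$$X_L=\frac{\partial W}{W}=\sum_i\frac{m_i}{z-\zeta_i},$$
where the $\zeta_i$ are the distinct finite zeros and poles of $W$, with signed multiplicities $m_i\ne0$.

Let $[\cdot]_+$ and $[\cdot]_-$ denote the polynomial and the strictly proper part. For every polynomial $v$, the matrix
$$\dot H_l:=[vX_l]_-H_l-H_l[vX_{l-1}]_-=v\,\partial H_l-[vX_l]_+H_l+H_l[vX_{l-1}]_+$$
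is a derivative of layer $l$. The resulting derivative of $W$ telescopes to $W[vX_L]_-$. Therefore $\sum_im_iv(\zeta_i)\omega(\zeta_i)=0$ for all $v$, which gives $\omega(\zeta_i)=0$.

Finally, $z^2\partial H_l$ is proper, so $G(z^2\partial W)=0$. If $W$ vanishes to order $\nu\ge1$ at $\infty$, then
$$z^2\,\frac{\partial W}{W}=-\nu z+\text{const}+\sum_i\frac{m_i\zeta_i^2}{z-\zeta_i}.$$
Hence $G(zW)=0$. ∎

**Proof of Lemma 3.** Suppose layer $l$ is not observable. In a suitable basis,
$$A_l=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix},\qquad B_l=\begin{pmatrix}B'\\B''\end{pmatrix},\qquad C_l=(C',\,0).$$
The blocks $A_{22}$ and $B''$ do not affect $H_l$, so small changes of them give further local minima. Stationarity in the zero block of $C_l$ is a polynomial identity in $(A_{22},B'')$. It therefore holds for all values of these blocks.

Take $A_{22}=\lambda I$, and subtract the identity for $B''=0$. With $P=H_{l-1}\cdots H_1$, we obtain $G(Q_lEP/(z-\lambda))=0$ for all $\lambda$ and all constant matrices $E$. Together with stationarity in $D_l$, this gives $G(z^{-i}Q_lD_lP)=0$ for all $i\ge0$. Since $(Q_lD_lP)(\infty)=W(\infty)\ne0$, we get $G=0$, a contradiction.

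Controllability follows by transposing the network. ∎

## B Proofs for Sections 6.1 and 6.2

### B.1 Intermediate Models and Gluing

For $1\le j\le L$, let $\mathcal M_j$ be the model in which the first $j$ layers are replaced by
$$P=p/\chi,\qquad \chi=\chi_1\cdots\chi_j .$$
Its parameters are the monic polynomials $\chi_1,\dots,\chi_j$ of degrees $s_1,\dots,s_j$, a vector $p\in\mathbb R[z]^{c_j}$ of degree at most $\deg\chi$, and the layers $j+1,\dots,L$. Thus $\mathcal M_L$ is the factored model.

In B.1–B.3 we only consider points with $W(\infty)\ne0$ and minimal layers. Both conditions are open. We repeatedly use that a point close enough to a local minimum, with the same $W$, is again a local minimum with the same $G$ and $\omega$.

Let $\mathcal W$ be the Banach algebra of real Laurent series with $\sum_i|e_i|\rho^i<\infty$. Let $\mathcal W^+$ and $\mathcal W^-$ be the subalgebras with only non-negative and only non-positive powers. We use the same symbols for matrices. In each construction, $\rho$ is so large that the disc $|z|<\rho$ contains all finite zeros and poles of the finitely many fixed non-zero rational functions involved.

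Since $\mathcal W=z\mathcal W^+\oplus\mathcal W^-$, the inverse function theorem gives, for $g$ near $I$, a locally unique factorization
$$g=(h^+)^{-1}h^-,\qquad h^+\in I+z\mathcal W^+,\quad h^-\in\mathcal W^- .\tag{1}$$
The factors are near $I$ and depend smoothly on $g$. If $g\in\mathcal W^-$, then $h^+=I$.

A matrix over $\mathcal W$ has *order at most $k$* if its part with negative powers is rational of McMillan degree at most $k$. This property is preserved under multiplication by $h=\sum h_iz^i$ on the left and $h'=\sum h'_iz^i$ on the right, both in $\mathcal W^+$. Indeed, $C$ and $B$ are replaced by $\sum h_iCA^i$ and $\sum A^iBh'_i$.

**Lemma 4 (gluing).** *Fix a point of $\mathcal M_j$. Let $P^\pm$, $H_l^\pm$ $(j<l\le L)$ and $g_l$ $(j\le l\le L)$ be close in $\mathcal W$ to $P$, $H_l$ and $I$. Suppose that*

1. *$\chi P^+\in\mathcal W^+$, and $H_l^+$ has order at most $s_l$;*
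2. *$P^-$, all $H_l^-$, and $g_L$ lie in $\mathcal W^-$;*
3. *$P^+=g_jP^-$ and $H_l^+g_{l-1}=g_lH_l^-$.*

*Factor each $g_l$ as in (1). Then*
$$P^{\rm new}=h_j^+P^+=h_j^-P^-,\qquad H_l^{\rm new}=h_l^+H_l^+(h_{l-1}^+)^{-1}=h_l^-H_l^-(h_{l-1}^-)^{-1}\tag{2}$$
*define a nearby point of $\mathcal M_j$ with the same $\chi_1,\dots,\chi_j$. It depends smoothly on the data, and its transfer function is $H_L^+\cdots H_{j+1}^+P^+$.*

*Proof.* Condition 3 gives the equalities in (2). The vector $\chi P^{\rm new}$ lies in $\mathcal W^+\cap\chi\mathcal W^-$, so it is a polynomial of degree at most $\deg\chi$. The matrix $H_l^{\rm new}$ lies in $\mathcal W^-$ and has order at most $s_l$. It is therefore proper rational of McMillan degree at most $s_l$, and R1 provides its realization. Finally, $h_L^+=1$, so the product telescopes. ∎

### B.2 Moving Zeros and Poles

For a point of $\mathcal M_j$, define the polynomial
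$$a=\chi W/\gcd(Q_j).$$
If $j<L$, write $H=H_{j+1}$, $\varphi=\chi_{j+1}$, $Q=Q_{j+1}$, $\Gamma=\gcd(Q)$ and $k=c_{j+1}$.

The polynomial kernels of $H_l\cdots H_{j+2}$, for $l\ge j+2$, form an increasing chain of direct summands of $\mathbb R[z]^k$. Choose a unimodular $V$ that maps each of them onto the span of the last few coordinate vectors. We can normalize it so that $QV^{-1}=(\Gamma,0,\dots,0)$. Likewise, choose a unimodular $U$ with $Q_jU^{-1}=(\gcd(Q_j),0,\dots,0)$.

By R2, we can write
$$Up=\begin{pmatrix}a\\b\end{pmatrix},\qquad VHU^{-1}=\Theta^{-1}M,$$
where $\Theta$ is lower triangular with monic diagonal entries $\alpha_1,\dots,\alpha_k$, whose product is $\varphi$. Since $Q_j=QH$, the first row of $M$ has the form $(\beta,0,\dots,0)$. The polynomials $\alpha_1$ and $\beta$ are coprime, because the first row of $(\Theta,M)$ has no zero. We have
$$W=\frac{\Gamma\beta a}{\alpha_1\chi}.\tag{3}$$

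**Lemma 5.** *Let $j<L$. Replace $a,\beta,\alpha_i$ by nearby polynomials $\tilde a,\tilde\beta,\tilde\alpha_i$ of the same degrees, with $\tilde\alpha_i$ monic. Replace $b$ by $\tilde b=b+t$ with a small constant vector $t$. Let $\tilde\Theta,\tilde M$ be the resulting matrices. Then Lemma 4 applies with*
$$P^+=U^{-1}\begin{pmatrix}\tilde a\\ \tilde b\end{pmatrix}\Big/\chi,\qquad H_{j+1}^+=V^{-1}\tilde\Theta^{-1}\tilde MU,$$
*with $P^-=P$, and with all other $H_l^\pm$ equal to $H_l$. The new point depends smoothly on the replacements. Its transfer function is $\tilde W=\Gamma\tilde\beta\tilde a/(\tilde\alpha_1\chi)$, and its polynomial $a$ is $\tilde a$.*

*Proof.* We have $H_{j+1}^+=\Lambda_{j+1}H$, where
$$\Lambda_{j+1}=V^{-1}\tilde\Theta^{-1}\operatorname{diag}(\tilde\beta/\beta,1,\dots,1)\,\Theta V.$$
Since $V\Lambda_{j+1}V^{-1}$ is lower triangular, $\Lambda_{j+1}$ preserves the kernels of all products $H_l\cdots H_{j+2}$.

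We extend it to matrices $\Lambda_l$, $l\ge j+2$, with $\Lambda_lH_l=H_l\Lambda_{l-1}$. Suppose $\Lambda_{l-1}$ preserves $\ker(H_i\cdots H_l)$ for all $i\ge l$. Choose a basis over $\mathbb R(z)$ adapted both to $\operatorname{im}H_l$ and to the chain $\ker(H_i\cdots H_{l+1})$, $i>l$. Define $\Lambda_l(H_lx)=H_l\Lambda_{l-1}x$, and let $\Lambda_l$ fix the basis vectors outside $\operatorname{im}H_l$. This is well defined and preserves the latter chain. Moreover, $\Lambda_l-I$ depends linearly on $\Lambda_{j+1}-I$, with fixed rational coefficients.

Put $\Lambda_j=I$ and
$$g_l=\Lambda_l\Big(I+H_l\cdots H_{j+1}(P^+-P)\,Q_l/W\Big).$$
These matrices are close to $I$. Condition 3 of Lemma 4 follows from $Q_jP=W$ and $Q_{l-1}=Q_lH_l$. It implies $g_L=\tilde W/W$, which lies in $\mathcal W^-$ because the degrees are unchanged. Condition 1 follows from R2.

By (2),
$$Q_j^{\rm new}=(\Gamma\tilde\beta/\tilde\alpha_1,0,\dots,0)\,U(h_j^+)^{-1}.$$
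Hence $\gcd(Q_j^{\rm new})$ and $\Gamma\tilde\beta/\tilde\alpha_1$ have the same zeros and poles in the disc. Neither has any outside it, since there $P^{\rm new}$ and the layers have no poles and $\tilde W$ has no zeros. This proves the last claim, up to a constant factor that plays no role. ∎

**Lemma 6.** *If a point of $\mathcal M_j$ is stationary with respect to $p$ and the remaining layers, then $a$ divides $\omega$.*

*Proof.* Let $\deg u<\deg a$. For $j<L$, Lemma 5 with $\tilde a=a+\varepsilon u$ gives a smooth curve with transfer function $W+\varepsilon Wu/a$ and fixed $\chi_1,\dots,\chi_j$. For $j=L$ we have $a=p$, and the curve $p+\varepsilon u$ does the same. Thus $G(Wu/a)=0$, and Lemma 1(c) applies. ∎

### B.3 Absorbing One Layer

For $j<L$, the *merge map* $\mathcal M_j\to\mathcal M_{j+1}$ replaces $p$ and layer $j+1$ by $q=\varphi Hp$ and $\varphi$. It preserves $W$. We call a point *regular* if $p$ has no zero and $q$ has no zero among the roots of $\varphi$. Since $W(\infty)\ne0$ forces $\deg p=\deg\chi$, regularity is an open condition.

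**Lemma 7.** *Consider a regular point of $\mathcal M_j$.*

*(a) If $H$ has full row rank over $\mathbb R(z)$, then the merge map is open at this point.*

*(b) If $H$ is square and the point is a local minimum, then its image is stationary with respect to $q$ and the remaining layers.*

*Proof.* **Two left inverses of $p$:** Choose a polynomial row $e$ with $eq\equiv1\pmod\varphi$, and put $y_0=e\varphi H$. By the Schur determinant formula, $\varphi$ times any minor of $H$ is a polynomial. So all $2\times2$ minors of $\varphi H$ are divisible by $\varphi$. This gives
$$\varphi H\equiv(eq)\,\varphi H\equiv qy_0,\qquad y_0p\equiv1\pmod\varphi.$$
Choose a polynomial row $y_1$ with $y_1p=1$, and set $y^+=y_0+(1-y_0p)y_1$. Then
$$y^+p=1,\qquad H=qy^+/\varphi+\text{a polynomial matrix}.\tag{4}$$
Next, pick an entry $p_i$ of $p$ of degree $\deg\chi$. Let $y^-$ be the $i$-th unit row divided by $p_i$, so that $y^-p=1$.

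**Part (a):** Let $(\tilde q,\tilde\varphi)$ be close to $(q,\varphi)$, and put
$$H^\pm=H+(\tilde q/\tilde\varphi-q/\varphi)\,y^\pm.$$
By (4), $H^+$ has order at most $s_{j+1}$. By a degree count, $H^-\in\mathcal W^-$. With a fixed rational right inverse $H^\dagger$ of $H$, define
$$g_j=I+H^\dagger(H^+H^\dagger)^{-1}(H^--H^+).$$
Then $g_j$ is near $I$, $g_jp=p$ and $H^+g_j=H^-$.

Apply Lemma 4 with $P^\pm=P$, unchanged later layers, and $g_l=I$ for $l>j$. The new point satisfies $H^{\rm new}p^{\rm new}=\tilde q/\tilde\varphi$. This fraction is in lowest terms, so $\tilde\varphi$ divides the new characteristic polynomial. The two have the same degree and are therefore equal. The merge map leaves all other parameters unchanged, so it is open.

**Part (b):** Write $H=K\operatorname{diag}(I,0)K'$ with invertible rational $K,K'$. Put $\delta=K(x)K'(x)$ for a generic real $x$. The lower right block of $K^{-1}\delta K'^{-1}$ equals the identity at $x$, so it is invertible over $\mathbb R(z)$. A Schur complement then gives
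$$\|(H+\varepsilon\delta)^{-1}\|_{\mathcal W}=O(1/|\varepsilon|)\qquad(\varepsilon\to0).$$

Let $u$ be a polynomial vector of degree at most $\deg(\chi\varphi)$, and put
$$H^\pm=H+\varepsilon\delta+\varepsilon\tau\,uy^\pm/\varphi,\qquad g_j=(H^+)^{-1}H^- .$$
For small $\tau$, the same bound holds for $(H^+)^{-1}$. Hence $g_j=I+O(\tau)$, uniformly in small $\varepsilon\ne0$. Also $g_jp=p$.

As in (a), Lemma 4 gives a point at distance $O(|\varepsilon|+|\tau|)$ with transfer function
$$W+\varepsilon\,Q(\delta p+\tau u/\varphi)/\chi .$$
Fix a small $\tau$ and let $\varepsilon\to0$ from both sides. Local minimality gives $G(Q(\delta p+\tau u/\varphi)/\chi)=0$. Comparing two values of $\tau$ yields $G(Qu/(\chi\varphi))=0$, which is stationarity in $q$. Stationarity in the remaining layers is inherited. ∎

**Lemma 8.** *Let $c\ge2$ and $j<L$. Consider a local minimum of $\mathcal M_j$ at which $\omega$ is non-zero and has no multiple root. Then $\mathcal M_{j+1}$ has local minima with the same $W$ arbitrarily close to its image.*

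*Proof.* All moves below can be made arbitrarily small.

**Step 1: $a$ and $\alpha_1$ are coprime.** Otherwise they share a monic irreducible factor. Use Lemma 5 to replace it in both by a nearby monic polynomial that is coprime to $\omega$. By (3), $W$ is unchanged. We obtain a local minimum with $\tilde a\nmid\omega$, which contradicts Lemma 6.

**Step 2: moving to a regular point.** Keep $a,\beta,\alpha_1$ fixed. Choose $\tilde\alpha_2,\dots,\tilde\alpha_k$ so that their product has simple roots and is coprime to $a\alpha_1$. Put $\tilde\varphi=\det\tilde\Theta$.

At each root $\lambda$ of $\tilde\varphi$, exactly one diagonal entry of $\tilde\Theta$ vanishes. So the left kernel of $\tilde\Theta(\lambda)$ is spanned by one row $v$. We claim that, for generic $t\in\mathbb R^{c-1}$,
$$vM(\lambda)\begin{pmatrix}a(\lambda)\\ b(\lambda)+t\end{pmatrix}\ne0.\tag{5}$$

- If $\alpha_1(\lambda)=0$, take $v=(1,0,\dots,0)$. The left side is $\beta(\lambda)a(\lambda)$, which is non-zero by coprimality.
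- Otherwise $a(\lambda)\ne0$. Also $vM(\lambda)\ne0$, because $(\tilde\Theta,M)$ still has full row rank near the roots of $\varphi$. So the left side is a non-zero affine function of $t$.

Since $c\ge2$, a generic $t$ also ensures that $b+t$ vanishes at no root of $a$.

Apply Lemma 5 with these choices. The transfer function is unchanged. By (2), $p^{\rm new}$ has no zero in the disc, and it has none outside because $W$ has none there. Moreover,
$$\tilde\varphi H^{\rm new}p^{\rm new}=h_{j+1}^+V^{-1}\operatorname{adj}(\tilde\Theta)\,M\begin{pmatrix}a\\ b+t\end{pmatrix},$$
which by (5) vanishes at no root of $\tilde\varphi$. As in Lemma 7(a), $\tilde\varphi$ is then the new characteristic polynomial. So the new local minimum is regular. From now on, all notation refers to this point.

If $j+1=L$, then $H$ is a non-zero row, and Lemma 7(a) finishes the proof. Assume therefore that $j+1<L$, so that $H$ is square.

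**Step 3: $a$ and $\beta$ are coprime.** By Lemma 7(b), we may apply Lemma 6 to the merged point. Together with (3), it shows that
$$\chi\varphi W/\Gamma=a\beta\,\alpha_2\cdots\alpha_k$$
divides $\omega$. Since $\omega$ has no multiple root, the claim follows.

**Step 4: making $H$ invertible.** Let $D=D_{j+1}$. Choose a constant matrix $\delta$ that maps $\ker D$ isomorphically onto a complement of $\operatorname{im}D$. Apply Lemma 5, changing only $a$ and $\beta$, and then add $\varepsilon\delta$ to the new matrix $D$. Let $W^*$ be the resulting transfer function, and put
$$E(\tilde a,\tilde\beta,\varepsilon):=\frac{\alpha_1\chi W^*}{\Gamma}=\tilde a\tilde\beta+\varepsilon\,\alpha_1\,\frac{Q}{\Gamma}\,(h^+_{j+1})^{-1}\delta\,p^{\rm new}.$$
The right side lies in $\mathcal W^+$. By (3), also $E=a\beta\,W^*/W\in a\beta\,\mathcal W^-$. So $E$ is a smooth map into the polynomials of degree at most $\deg(a\beta)$.

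At $(a,\beta,0)$, its derivative in the first two arguments is $(\dot a,\dot\beta)\mapsto\dot a\beta+a\dot\beta$. This is onto by Step 3. The implicit function theorem gives smooth $\tilde a(\varepsilon),\tilde\beta(\varepsilon)$ with $E=a\beta$, that is, with $W^*=W$.

Along this curve, layer $j+1$ takes at $\infty$ the value
$$h^-_{j+1}(\infty)\,D\,h^-_j(\infty)^{-1}+\varepsilon\delta .$$
Up to invertible factors, this is $D+\varepsilon(\delta+o(1))$, which is invertible for small $\varepsilon\ne0$. We have thus reached a regular local minimum at which $H$ has full rank. By Lemma 7(a), its image is a local minimum of $\mathcal M_{j+1}$. ∎

### B.4 Proofs of Theorems 1, 2(a) and 3(a)

**Proof of Theorem 1.** The "if" part of (a) follows from continuity. For the remaining claims, let $\theta$ be a local minimum. If $G=0$, they follow from convexity, so assume $G\ne0$.

By G1 and Lemma 3, $W(\infty)\ne0$ and all layers are minimal. By R3, $\theta$ gives a local minimum of $\mathcal M_1$. Applying Lemma 8 repeatedly, we find local minima $(p,\chi_1,\dots,\chi_L)$ of $\mathcal M_L$ with the same $W$, arbitrarily close to the image of $\theta$.

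At every local minimum of $\mathcal M_L$ with this $W$, Lemma 6 gives $p\mid\omega$. As in Step 1 above, it follows that $p$ is coprime to each $\chi_l$. So $\chi_1\cdots\chi_L$ is the reduced denominator of $W$. This polynomial has finitely many factorizations into monic factors. Hence the local minima just found eventually coincide with the image of $\theta$, which proves (a).

For (b), suppose no two $\chi_l$ share a real root. Then $(\chi_1,\dots,\chi_L)\mapsto\chi$ is open at this point. Indeed, the roots of a nearby polynomial form clusters around the roots of $\chi$. We assign a cluster at a real root to the unique factor with that root, and distribute the other clusters among the factors in conjugate pairs.

Thus $(p,\chi)$ is a local minimum of the shallow model. Stationarity in $\chi$ and Lemma 1(c) give $\chi\mid\omega$, and hence $p\chi\mid\omega$. Since $W(\infty)\ne0$, we have $\deg p=N$. So $G\neq0$ forces $2N\le T-1$. ∎

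**Proof of Theorem 2(a).** Suppose $G\ne0$ at a local minimum. By the preceding proof, its image is a local minimum of the factored model, and $p$ has degree $N$, divides $\omega$ and is coprime to each $\chi_l$. Stationarity in $\chi_l$ and Lemma 1(c) give $\chi_l\mid\omega$. Hence $N+s_l\le T-1$ for every $l$, contrary to $T\le N+s$. ∎

**Proof of Theorem 3(a).** Suppose $G\ne0$ at a local minimum. By G1 and Lemma 3, $H_l=p_l/\chi_l$ with coprime polynomials of degree $s_l$. By R3, both can be varied freely. Lemma 1(c) gives $p_l\chi_l\mid\omega$. Hence $2s\le T-1$, a contradiction. ∎

### B.5 Proofs of Theorems 2(b) and 3(b)

Put $r=N+s$ if $c\ge2$, and $r=2s$ if $c=1$. By assumption, $r\le T-1$.

**The candidate:** Fix distinct real numbers $\zeta_1,\dots,\zeta_r$, and let $\omega_0=\prod_i(z-\zeta_i)$. The sign of $\omega_0'$ alternates along the ordered roots. So we can choose $s$ roots $\lambda_1,\dots,\lambda_s$ at which $\omega_0'>0$. Put $\chi_l=\prod_{i\le s_l}(z-\lambda_i)$, and define monic numerators $p_l$ of degree $s_l$ as follows.

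- If $c\ge2$, distribute the remaining $N$ roots among the $p_l$, using each once.
- If $c=1$, the remaining roots $\xi_1,\dots,\xi_s$ satisfy $\omega_0'(\xi_i)<0$. Put $p_l=\prod_{i\le s_l}(z-\xi_i)$.

Realize $p_l/\chi_l$ in the first channel of layer $l$, and set the weights of all other channels to zero.

Now replace each $\zeta_i$ by a nearby real $\tau_i$, and multiply the output by $\tau_0\approx1$. This gives networks $\theta_\tau$ with transfer functions
$$W_\tau=\tau_0\prod_{i=1}^r(z-\tau_i)^{m_i},\qquad m_i\neq0,\quad\sum_im_i=0.$$
By construction, $-\operatorname{sign}(m_i)\,\omega_0'(\zeta_i)>0$ whenever $|m_i|\ge2$.

**The labels:** The derivatives of $W_\tau$ span the functions $W_\tau u/\prod_i(z-\tau_i)$ with $\deg u\le r$. Since $r\le T$, the vectors $\pi(W_\tau)$ locally form a manifold $S$ of dimension $r+1$. Its normal vectors are the $G$ with $G(W_\tau)=0$ and $\omega(\tau_i)=0$ for $1\le i\le r$.

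Consider the map $(\tau,G)\mapsto Y=\nabla f(\pi(W_\tau))-G$ on the normal bundle of $S$. By A2, it is a local diffeomorphism at $G=0$. For small $G$, A2 also makes $\pi(W_\tau)$ a local minimum of the loss on $S$. Restrict further to the open set on which
$$-\operatorname{sign}(m_i)\,\omega'(\tau_i)>0\quad\text{whenever }|m_i|\ge2.\tag{6}$$
This set is non-empty, because by Lemma 1(a) we can take $\omega$ to be a small positive multiple of $\omega_0$. Its image is a non-empty open set of $Y$. Fix one such $(\tau,G)$.

**Local minimality:** For every network near $\theta_\tau$, each $\chi_l$ has simple real roots. So does the total numerator if $c\ge2$, and so does each $p_l$ if $c=1$.

Write the $|m_i|$ roots near $\tau_i$ as $\tilde\tau_i+\varepsilon_{ik}$ with $\sum_k\varepsilon_{ik}=0$. Put $\kappa_i=\frac12\sum_k\varepsilon_{ik}^2\ge0$, which is zero if $|m_i|=1$. Coefficient by coefficient, the transfer function is
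$$W_{\tilde\tau}\Big(1-\sum_i\frac{\operatorname{sign}(m_i)\,\kappa_i}{(z-\tilde\tau_i)^2}+O\Big(\sum_i\kappa_i^{3/2}\Big)\Big).$$
By Lemma 1(b), its loss exceeds that of $W_{\tilde\tau}$ by
$$\sum_i\kappa_i\big(-\operatorname{sign}(m_i)\,\omega'(\tau_i)+o(1)\big),$$
which is non-negative by (6). The loss of $W_{\tilde\tau}$ is in turn at least that of $W_\tau$. So $\theta_\tau$ is a local minimum.

**Spuriousness:** The pole $\lambda$ of $W_\tau$ near $\lambda_1$ has multiplicity $L\ge2$. Passing to
$$W_\tau\,\frac{(z-\lambda)^2}{(z-\lambda)^2+\kappa}$$
changes the loss by $-\kappa\,\omega'(\lambda)+O(\kappa^2)$. By (6), this is negative for small $\kappa>0$. The new function has $N$ real zeros, $N-2$ real poles and one conjugate pair of poles. Since $s\ge2$, it is realized in a single channel by placing the pair in the largest layer. ∎

## C Discussion on the Genericity of Assumption G1: Proof of Proposition 1

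We show that the pairs $(w,G)$ of local minima that violate G1 lie in finitely many semialgebraic sets of dimension at most $T$, independent of $Y$. Their image under the $C^1$ map $(w,G)\mapsto\nabla f(w)-G=Y$ is then a null set.

For $W\ne0$, let $\zeta_1,\dots,\zeta_r$ be its distinct finite zeros and poles, let $\Delta=\prod_i(z-\zeta_i)$, and let $\nu$ be its order of vanishing at $\infty$. There are finitely many patterns of real and non-real zeros and poles with multiplicities. The functions with a given pattern form a semialgebraic family of dimension $r+1$.

**The case $\nu=0$:** By Lemmas 1(a) and 2, a non-zero $G$ corresponds to a non-zero multiple $\omega$ of $\Delta$ of degree at most $T-1$. The multiples of $\Delta$ of such degree form a space of dimension $T-r$. Those with a multiple root form a subset of smaller dimension. The total dimension is at most $(r+1)+(T-r-1)=T$.

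**The case $1\le\nu\le T$:** By Lemma 2, $G$ annihilates all $Wu/\Delta$ with $\deg u\le r+1$. These functions attain every order of vanishing from $\nu-1$ to $\nu+r$ at $\infty$.

- If $\nu+r\le T$, this imposes $r+2$ independent conditions on $G$. The total dimension is at most $(r+1)+(T+1)-(r+2)=T$.
- If $\nu+r>T$, then $G$ is supported on the first $\nu-1$ coordinates and $w$ on the last $T+1-\nu$. The total dimension is again at most $T$.

**The case $w=0$:** The set $Z=\{\theta:w(\theta)=0\}$ is real algebraic. It is therefore a finite union of connected analytic manifolds (Bochnak et al., 1998). Let $\theta\in Z$ be a local minimum. All nearby points of $Z$ are local minima with the same $G$.

At one of them, say $\theta'$, the differential $dw$ is non-zero. Otherwise, since $w$ is affine in each $D_l$, we could perturb $D_1,\dots,D_L$ in turn without leaving $Z$. This is impossible, because $w_0=D_L\cdots D_1$ is not the zero polynomial.

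Let $Z'$ be one of the finitely many manifolds that contains $\theta'$. The analytic map $G\circ dw$ vanishes on an open subset of $Z'$, and hence on all of $Z'$. So $G$ annihilates the span of the images of $dw$ over $Z'$. This is a non-zero subspace that depends only on $Z'$. Thus $G$ lies in one of finitely many hyperplanes, each of dimension $T$. ∎
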